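# The Osgood Threshold for Inferring Global Exponential Stability from Lie-bracket Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber, Gharesifard and Ebenbauer showed that an input-affine system inherits global exponential stability from its Lie-bracket system, under global Lipschitz conditions on the vector fields and their Lie derivatives. We determine how far the conditions on the Lie derivatives can be weakened, for dither amplitude $\sqrt\omega$ and globally Lipschitz fields vanishing at the origin. If the dithers excite at least one bracket, then a modulus of continuity for the brackets, taken relative to the distance from the origin, suffices if and only if it satisfies Osgood's condition. For log-Lipschitz brackets and fixed overshoot above one, the worst-case dither frequency is doubly exponential in the inverse decay rate. Moreover, the Lipschitz constants of the Lie derivatives may not grow with the state, however slowly. In dimension at least three, such growth defeats every memoryless gradient extremum seeking scheme with scale-invariant bounds, on a suitable convex cost.

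## I. Introduction

We study systems with state $x\in\mathbb R^n$ of the form

$$\dot x=f_0(t,x)+\sqrt\omega\sum_{i=1}^l f_i(t,x)\,u_i(\omega t).\tag{S}$$

Write $\langle\cdot\rangle$ for the mean over $[0,2\pi]$, and set $U_i(s)=\int_0^su_i$ and $\gamma_{ij}=\langle U_iu_j\rangle$. With $[f_i,f_j]=Df_j\,f_i-Df_i\,f_j$, the Lie-bracket system is

$$\dot{\bar x}=F(t,\bar x),\qquad F=f_0+\sum_{1\le i<j\le l}\gamma_{ij}[f_i,f_j].\tag{LBS}$$

The classical theory deduces semi-global practical stability of (S) from stability of (LBS) [2]. Weber, Gharesifard and Ebenbauer [1] obtained a global conclusion. Suppose that all solutions of (LBS) obey

$$\|\bar x(t)\|\le\bar\alpha\,\|\bar x(t_0)\|\,e^{-\bar\beta(t-t_0)},\qquad t\ge t_0,\tag{1}$$

with $\bar\alpha\ge1$ and $\bar\beta>0$. Then (S) is globally uniformly exponentially stable (GUES) for all large $\omega$, provided that

$$f_i,\quad \partial_tf_i,\quad \mathcal L_{f_j}f_i,\quad \partial_t\mathcal L_{f_j}f_i,\quad \mathcal L_{f_m}\mathcal L_{f_j}f_i$$

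are globally Lipschitz and vanish at the origin. The authors point out that these conditions are restrictive but required by their proof.

Our aim is to find out what the statement itself requires. We keep the first two conditions and replace the other three by uniform continuity of the brackets and a one-sided Osgood condition on $F$. Two constructions then show that the Osgood condition cannot be weakened and that uniform continuity cannot be dropped.

Besides [1], the closest result is due to Abdelgalil and Poveda [3]. They prove global practical stability without a condition on second Lie derivatives, assuming that the first ones are globally Lipschitz outside a ball. Nonsmooth averaging and extremum seeking are treated in [4]–[7]. We know of no earlier sharp regularity condition for the global exponential statement.

Several tools below are borrowed. Restarting a relative error estimate is the method of [1], and the comparison argument is Osgood's [8]. Integral formulas for commutators of Lipschitz fields appear in [9]. Theorem 4 builds on the known fact that sampling a cost on a sphere gives the gradient of a smoothed cost [10].

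## II. Main Results

A *modulus* is a continuous, concave, nondecreasing function $\varpi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Put

$$\Omega(s)=\int_s^1\frac{d\tau}{\varpi(\tau)},$$

and call $\varpi$ *Osgood* if $\Omega(0)=\infty$. A field $f$ has *relative modulus* $\varpi$ if, for all $t$ and all $x\ne y$,

$$\|f(t,x)-f(t,y)\|\le R\,\varpi\big(\|x-y\|/R\big),\qquad R=\max\{\|x\|,\|y\|\}.$$

For $\varpi(s)=Ls$ this is the global Lipschitz condition. The first assumption holds throughout the paper.

**Assumption 1 (Dithers).** Each $u_i$ is measurable and $2\pi$-periodic, with $|u_i|\le1$ and $\langle u_i\rangle=0$.

**Assumption 2 (Fields).** For $i=0,\dots,l$, the field $f_i(t,\cdot)$ is $L$-Lipschitz, $f_i(t,0)=0$, and $\|f_i(t,x)-f_i(t',x)\|\le L|t-t'|\,\|x\|$.

**Assumption 3 (Brackets).** There is a modulus $\nu$ such that each bracket $[f_i,f_j]$, $1\le i<j\le l$, agrees for every $t$ and almost every $x$ with a field of relative modulus $\nu$. These fields are used in (LBS).

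**Assumption 4 (One-sided Osgood condition).** For some Osgood modulus $\varpi$, with $R$ as above,

$$(x-y)^\top\big(F(t,x)-F(t,y)\big)\le\|x-y\|\,R\,\varpi\big(\|x-y\|/R\big).$$

If $\nu$ is Osgood, then Assumption 4 follows from Assumptions 2 and 3. The next result therefore contains [1, Theorem 2] for the amplitude $\sqrt\omega$.

**Theorem 1 (Sufficiency).** Let Assumptions 1–4 and (1) hold. Then (S) is GUES for all sufficiently large $\omega$, with constants independent of $\omega$.

Our main construction shows that no modulus outside the Osgood class will do.

**Theorem 2 (Necessity).** Suppose that some $\gamma_{ij}$ is nonzero. Let $n\ge1$ and $\bar\alpha>1$, and let $\varpi$ be a modulus that is not Osgood. There are time-invariant fields, smooth on $\mathbb R^n\setminus\{0\}$ and satisfying Assumption 2, such that:

1. $F$ has relative modulus $\varpi$, and the brackets have relative modulus $C\varpi$ for some constant $C$.
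2. (1) holds with the given $\bar\alpha$ and some $\bar\beta>0$.
3. For every sufficiently large $\omega$, no nonzero solution of (S) tends to the origin.

Thus, if some $\gamma_{ij}\ne0$, property (1) passes to (S) for all systems with Assumption 2 and brackets of relative modulus $C\varpi$ **if and only if $\varpi$ is Osgood**.

The Osgood integral also determines the frequency. Fix $n$, the dithers, $\varpi$, $L$ and $\bar\alpha>1$. Consider all systems satisfying Assumption 2 and (1) for which $F$ has relative modulus $\varpi$ and the brackets have relative modulus $L\varpi$. Let $\omega^\star(\bar\beta)$ be the infimum of those $\omega_0\ge1$ such that all these systems are GUES for every $\omega>\omega_0$.

**Theorem 3 (Worst-case frequency).** Suppose that some $\gamma_{ij}$ is nonzero, that $\varpi$ is Osgood with $\varpi(s)/s\to\infty$ as $s\to0$, and that $L$ is sufficiently large in terms of $\varpi$ and the dithers. Then

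$$\Omega\Big(1/\sqrt{\omega^\star(\bar\beta)}\Big)\sim\frac{\ln\bar\alpha}{2\bar\beta}\qquad\text{as }\bar\beta\to0.$$

For the log-Lipschitz modulus $\varpi(s)=\lambda s\ln(e/s)$, $s\le1$, this reads $\ln\ln\omega^\star\sim\lambda\ln\bar\alpha/(2\bar\beta)$.

It remains to examine Assumption 3. One might hope to do without it in extremum seeking, where (LBS) is a convex gradient flow.

A *gradient scheme* consists of dithers and smooth maps $g_i:(0,\infty)\to\mathbb R^n$, extended by $g_i(0)=0$, such that

$$\|g_i^{(k)}(y)\|\le Cy^{1-k}\quad(k=0,\dots,3),\qquad \sum_{i,j=1}^l\gamma_{ij}\,g_j'(y)g_i(y)^\top=-yI.\tag{2}$$

Given a cost $J\ge0$, the scheme uses $f_0=0$ and $f_i=g_i\circ J$. Since $\gamma_{ij}=-\gamma_{ji}$, we have $F=-\nabla(J^2/2)$.

**Theorem 4 (No growth is admissible).** Let $n\ge3$. Take any gradient scheme and any nondecreasing unbounded $\psi:(0,\infty)\to[1,\infty)$. There are $\delta>0$ and a convex cost $J$, smooth on $\mathbb R^n\setminus\{0\}$ and with $\delta\|x\|\le J(x)\le2\|x\|$, such that:

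1. Assumptions 2 and 4 hold, and (1) holds with $\bar\alpha=1$.
2. All $\mathcal L_{f_j}f_i$ and $\mathcal L_{f_m}\mathcal L_{f_j}f_i$, extended by zero at the origin, are $C\psi(R)$-Lipschitz on $\{\|x\|\le R\}$, with $C$ independent of $R$.
3. For every sufficiently large $\omega$, there is a translated open cone of initial states $x(0)$ whose solutions do not tend to the origin.

All proofs are in the Appendix.

## III. Example

**System Dynamics.** A coordinatewise version of the controller simulated in [1], which goes back to [11], [12], is

$$\dot x_j=\sqrt{2j\omega}\;J(x)\cos\big(j\omega t+\ln J(x)\big),\qquad j=1,\dots,n.\tag{3}$$

The pair $(\cos js,\sin js)$ has coefficient $\gamma=1/(2j)$, and different frequencies do not interact. Differentiating $y\cos\ln y$ and $y\sin\ln y$ confirms (2), so (3) is a gradient scheme.

**Verification.** Let $J$ be a norm that is $C^1$ away from the origin. The brackets have the form $N_{ij}(J)\nabla J$, where $N_{ij}$ is Lipschitz and $N_{ij}(0)=0$. The gradient is constant on rays and uniformly continuous on the unit sphere, which gives Assumption 3. Convexity of $J^2$ gives Assumption 4, and $x^\top F=-J^2$ gives (1).

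**Observations.** By Theorem 1, (3) is GUES for large $\omega$. This covers $J=\|x\|_p$ with $1<p<2$ and $n\ge2$, where $F$ is not Lipschitz near the coordinate hyperplanes and the hypotheses of [1] and [3] fail. For $n\ge3$, Theorem 4 shows that the same controller loses global attractivity on a convex cost that is smooth away from the origin.

## IV. Discussion and Outlook

Osgood's condition usually concerns uniqueness, yet the Lie-bracket system in Theorem 2 has unique solutions. The example consists of bottlenecks of all small widths $\eta$, placed at different distances from the origin. (LBS) crosses each in time $O(1+\Omega(\eta))$, whereas (S) is stopped by those with $\eta$ comparable to $\omega^{-1/2}$. If $\Omega(0)$ is finite, all widths fit into one exponentially stable system.

Theorem 4 has a different cause. Over one period, a scheme samples the cost along a curve. For $n\ge3$, a curve is too thin to produce the gradient of a smoothed cost, and the resulting bias can push the state up a narrow valley.

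We have not treated other powers of $\omega$, or input fields that are not Lipschitz.

## Appendix A: Auxiliary Results

Throughout, $\varepsilon=\omega^{-1/2}$ is small and $t_m=2\pi m/\omega$ for $m\in\mathbb Z$. For time-invariant fields, $\Phi$ denotes the period map $x(t_m)\mapsto x(t_{m+1})$. The constants in Lemmas 1 and 2 depend only on $l$, $L$, $\nu$ and $\varpi$.

**Lemma 1 (One period).** Let Assumption 2 hold, let $x=x(t_m)$, and evaluate all fields at any fixed $t\in[t_m,t_{m+1}]$. Then

$$x(t_{m+1})=x+2\pi\varepsilon^2f_0(x)+2\pi\varepsilon\sum_{i=1}^l\Big\langle u_i\,f_i\Big(x+\varepsilon\sum_{j=1}^lU_jf_j(x)\Big)\Big\rangle+O(\varepsilon^3\|x\|).\tag{4}$$

If Assumption 3 also holds, then

$$x(t_{m+1})=x+2\pi\varepsilon^2\big(F(t,x)+O(\nu(\varepsilon)\|x\|)\big).\tag{5}$$

**Lemma 2 (Approximation horizon).** Let Assumptions 2–4 hold, and let $z$ interpolate a nonzero solution $x$ of (S) linearly between the times $t_m$. Then $\|z-x\|\le C\varepsilon\|x\|$. If $\bar x$ solves (LBS) with $\bar x(t')=z(t')$, and $0<D\le1$, then $\|z-\bar x\|\le D\|\bar x\|$ on $[t',t'+\tau]$, where

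$$\tau=\int_0^D\frac{ds}{\varpi(s)+Cs+C\nu(\varepsilon)}.\tag{6}$$

If $F$ has relative modulus $\varpi$, the same bound holds on $[t'-\tau,t']$.

**Lemma 3 (Bottlenecks).** Let $\gamma_{12}\ne0$, let $\varpi$ be a modulus, and let $0<\theta<1$. There are $r_0\ge1$ and $L_0,b_0,\bar\eta,T_0>0$, with $L_0$ independent of $\theta$, for which the following holds. For every nonempty $Z\subset\mathbb Z$ and all widths $\eta_k\in(0,\bar\eta]$, $k\in Z$, there are time-invariant fields, smooth away from the origin, such that:

- (a) Assumption 2 holds with $L_0$, the field $F$ has relative modulus $\varpi$, and the brackets have relative modulus $L_0\varpi$.
- (b) Along (LBS), $\ln\|\bar x\|$ decreases. For $k\in Z$, it spends time at most $T_0+2\Omega(\eta_k)/\theta$ in the cell $[k-\frac12,k+\frac12]$. Outside these cells its speed is $b_0$.
- (c) If $k\in Z$ and $r_0\eta_k\le\varepsilon\le2r_0\eta_k$, then $\Phi$ maps $\{\|x\|\ge e^k\}$ into itself.

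**Lemma 4 (A biased valley).** Let $n\ge3$. Let $\Gamma:[0,2\pi]\to\mathbb R^n$ be Lipschitz and $w:[0,2\pi]\to\mathbb R^n$ be bounded and measurable, with

$$\langle w\rangle=0,\qquad\langle w\,\Gamma^\top\rangle=I.\tag{7}$$

There are a unit vector $v$, an integer $d\ge2$ and a smooth function $h$ on $v^\perp$ such that, with $P=I-vv^\top$:

- (a) $\langle Q(P\Gamma)\,v^\top w\rangle=0$ for every polynomial $Q$ of degree less than $d$.
- (b) The function $c(q)=-\frac1{d!}\langle D^dh(q)[P\Gamma,\dots,P\Gamma]\,v^\top w\rangle$ has $c(0)>0$.
- (c) $h(0)=0$, $\nabla h(0)=0$, $D^2h$ is positive definite everywhere, and $h(q)=\sqrt{1+\|q\|^2}-1$ for $\|q\|\ge1$.

## Appendix B: Proofs

### A. Proofs of Main Results

**Proof of Theorem 1.** Choose $t_f$ with $\bar\alpha e^{-\bar\beta t_f}\le\frac14$, and take $D=1$ in Lemma 2. Concavity gives

$$s\le\varpi(s)/\varpi(1),\qquad0\le s\le1.\tag{8}$$

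Since $\varpi$ is Osgood, the horizon (6) tends to infinity as $\varepsilon\to0$. Once $\tau\ge t_f$, we have for every $t'$

$$\|z(t'+t_f)\|\le\tfrac12\|z(t')\|,\qquad\|z(t)\|\le2\bar\alpha\|z(t')\|\quad\text{on }[t',t'+t_f].$$

Iterating and using $\|z-x\|\le C\varepsilon\|x\|$ proves the claim. ∎

**Proof of Theorem 2.** Relabel so that $\gamma_{12}\ne0$, and apply Lemma 3 with $\theta=\frac12$ and $Z=\mathbb Z$. Set $\eta_0=\bar\eta$, and set $\eta_k=2^{-j}\bar\eta$ when $k$ is an odd multiple of $2^j$. Claim 1 is Lemma 3(a).

Every cell is crossed in time at most $T=T_0+4\Omega(0)<\infty$. If $\ln\|\bar x\|$ falls by $\Delta$ in time $t$, then $t\le(\Delta+2)T$. Hence, for every $\lambda\in(0,1]$,

$$\frac{\|\bar x(t)\|}{\|\bar x(0)\|}\le\min\{1,e^{2-t/T}\}\le e^{2\lambda}e^{-\lambda t/T}.$$

Taking $e^{2\lambda}\le\bar\alpha$ gives claim 2.

For each small $\varepsilon$, some $j\ge0$ satisfies $r_0\le\varepsilon/(2^{-j}\bar\eta)\le2r_0$. By Lemma 3(c), $\{\|x\|\ge e^k\}$ is then invariant under $\Phi$ for every odd multiple $k$ of $2^j$. These sets cover $\mathbb R^n\setminus\{0\}$, which gives claim 3. ∎

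**Proof of Theorem 3.** Fix $\theta\in(0,1)$. Constants below do not depend on $\bar\beta$.

*Lower bound.* For small $\bar\beta\le b_0$, define $\eta\le\bar\eta$ by

$$T_0+2\Omega(\eta)/\theta=T:=\ln\bar\alpha/\bar\beta.$$

Apply Lemma 3 with a single bottleneck of width $\eta$. In time $t$, the quantity $\ln\|\bar x\|$ falls by at least $\max\{0,b_0(t-T)\}\ge\bar\beta(t-T)$. So (1) holds, and the system belongs to the class if $L\ge L_0$. It is not GUES at $\varepsilon=r_0\eta$. By (8),

$$\Omega\big(1/\sqrt{\omega^\star}\big)\ge\Omega(r_0\eta)\ge\Omega(\eta)-\frac{\ln r_0}{\varpi(1)}=\frac{\theta\ln\bar\alpha}{2\bar\beta}-O(1).$$

Letting $\bar\beta\to0$ and then $\theta\to1$ gives the lower bound.

*Upper bound.* Here $\nu=L\varpi$, so the denominator in (6) is at most $\varpi(s)+C_1s+C_1\varpi(\varepsilon)$ for some $C_1\ge1$. Choose $D<1$ so small that $C_1s\le\theta\varpi(s)$ on $[0,D]$ and $(1+D)/(1-D)\le\bar\alpha^\theta$.

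For small $\varepsilon$, choose $s_1\in(\varepsilon,D)$ with $\theta\varpi(s_1)=C_1\varpi(\varepsilon)$. By (8),

$$\int_\varepsilon^{s_1}\frac{ds}{\varpi(s)}\le\frac{s_1}{\varpi(\varepsilon)}\le\frac{C_1}{\theta\varpi(1)}.$$

Restricting (6) to $[s_1,D]$ therefore gives $\tau\ge\Omega(\varepsilon)/(1+2\theta)-O(1)$. Applying Lemma 2 in both time directions, we obtain for every $t'$

$$\|z(t'+\tau)\|\le\bar\alpha^{1+\theta}e^{-2\bar\beta\tau}\|z(t'-\tau)\|.$$

Growth on bounded time intervals is uniformly bounded, so (S) is GUES whenever $2\bar\beta\tau>(1+\theta)\ln\bar\alpha$. Thus

$$\Omega\big(1/\sqrt{\omega^\star}\big)\le(1+\theta)(1+2\theta)\frac{\ln\bar\alpha}{2\bar\beta}+O(1).$$

Let $\bar\beta\to0$ and then $\theta\to0$. ∎

**Proof of Theorem 4.**

*Step 1: The valley.* For $y>0$, define the profile $\Pi_y=(\Gamma_y,w_y)$ by

$$\Gamma_y=y^{-1}\sum_iU_i\,g_i(y),\qquad w_y=-\sum_iu_i\,g_i'(y).$$

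By (2), the profiles satisfy (7) and form a bounded subset of a finite-dimensional space. Also $\|\Pi_y-\Pi_{y'}\|_\infty\le C|\ln(y/y')|$. Let $\Pi=(\Gamma,w)$ be a limit point as $y\to\infty$, and take $v,d,h$ from Lemma 4.

By Lemma 4(c), $\|\nabla h\|\le1$ and $0\le h(q)\le\|q\|$. Moreover, $\|\nabla h\|$ is bounded away from zero outside each neighbourhood of $0$. The perspective $H(\sigma,p)=\sigma h(p/\sigma)$, $\sigma>0$, is convex and positively homogeneous. It equals $\sqrt{\sigma^2+\|p\|^2}-\sigma$ for $\|p\|\ge\sigma$, so

$$\|D^jH(\sigma,p)\|\le C_j\|(\sigma,p)\|^{1-j}.\tag{9}$$

With $q=p/\sigma$, the derivative $\partial_\sigma H=h(q)-q^\top\nabla h(q)$ decreases along rays in $q$ from $0$ to $-1$. Thus $-1\le\partial_\sigma H\le0$.

*Step 2: The cost.* Let $r>0$ be small, as specified in Step 5, and put

$$\delta=r^d,\qquad\kappa=r^{d-3/2}.$$

Choose radii $R_k$, $k\ge1$, with

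$$\|\Pi_{\delta R_k}-\Pi\|_\infty\le\delta,\qquad\psi(R_k)\ge4^k,\qquad R_{k+1}\ge2^{k+1}R_k.$$

Let $\zeta$ be smooth, concave and nondecreasing, with $\zeta(s)=s$ for $s\le1$ and $\zeta$ constant for $s\ge2$. Define $J(0)=0$ and

$$\sigma(s)=\delta\sum_{j\ge1}2^{-j}R_j\,\zeta(s/R_j),\qquad J(x)=\delta\|x\|+H\big(\sigma(\|x\|),Px\big).$$

The function $\sigma$ is smooth and concave, with $0<\sigma'\le\delta$ and $|\sigma^{(j)}(s)|\le Cs^{1-j}$ for $j=2,3$. Splitting the sum at $j=k$ gives

$$2^{1-k}\le\sigma(R_k)/(\delta R_k)\le2^{2-k}.\tag{10}$$

By Step 1, $(s,p)\mapsto\delta s+H(\sigma(s),p)$ is convex and nondecreasing in $s$. Hence $J$ is convex. It satisfies $\delta\|x\|\le J\le2\|x\|$ and is therefore $2$-Lipschitz. So Assumption 2 holds with $L$ independent of $r$. Convexity of $J^2$ gives Assumption 4, and $x^\top F\le-J^2\le-\delta^2\|x\|^2$. This proves claim 1.

For $0<\|x\|\le R_k$, we have $\sigma(\|x\|)\ge\delta2^{-k}\|x\|$. By (9),

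$$1+\|x\|\,\|D^2J\|+\|x\|^2\|D^3J\|\le C_\delta4^k.$$

By (2) and the chain rule, a constant multiple of the left side bounds the Jacobians of $\mathcal L_{f_j}f_i$ and $\mathcal L_{f_m}\mathcal L_{f_j}f_i$. These fields are $O(\|x\|)$ near the origin. The least $k$ with $R_k\ge R$ satisfies $4^k\le4\psi(R)$, which proves claim 2.

*Step 3: A barrier.* From now on, constants depend only on the scheme, $\Pi$ and $h$, and in particular not on $r$. Let $\varepsilon\le\delta^2$. By (10), we can choose $k$ such that $y_*=\delta R_k$ and $\sigma_*=\sigma(R_k)$ satisfy

$$r\sigma_*\le\varepsilon y_*\le4r\sigma_*.$$

Note that $y_*=J(R_kv)$. Put

$$H_*(x)=H(\sigma_*,Px),\qquad B(x)=v^\top x-R_k-\kappa H_*(x).$$

The set $\{B\ge0\}$ lies in $\{v^\top x\ge R_k\}$ and contains the cone $\{v^\top x>R_k+\|Px\|\}$. Claim 3 follows once we show that it is invariant under $\Phi$.

Fix $x$ with $B(x)\ge0$, and set $y=J(x)$ and $a=\varepsilon y$. For a function $\varphi$, define

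$$G_y[\varphi]=a^{-1}\langle\varphi(x+a\Gamma_y)\,w_y\rangle,$$

and define $G[\varphi]$ in the same way with $\Pi$ in place of $\Pi_y$. All sampled points lie in a ball $\mathcal B$ of radius $Ca$ around $x$. If $\varphi$ is $\lambda$-Lipschitz on $\mathcal B$, then subtracting $\varphi(x)$ shows

$$\|G_y[\varphi]\|\le C\lambda,\qquad\|G_y[\varphi]-G[\varphi]\|\le C\lambda\|\Pi_y-\Pi\|_\infty.\tag{11}$$

Expand $g_i$ to first order at $y$ in (4). Since $\|x\|\le y/\delta$ and $\varepsilon\le\delta^2$, this gives

$$\Phi(x)-x=-2\pi\varepsilon a\big(G_y[J]+O(\delta)\big).\tag{12}$$

In particular $\|\Phi(x)-x\|\le C\varepsilon a$, so $B(x)>a$ implies $B(\Phi(x))\ge0$. We may thus assume $0\le B(x)\le a$.

*Step 4: The bias.* Put $q=Px/\sigma_*$ and $\ell=\sqrt{\sigma_*^2+\|Px\|^2}$. We have $\|x-R_kv\|\le a+2\ell$, hence $a\le\varepsilon(y_*+2a+4\ell)$. For small $r$, it follows that

$$a\le16r\ell,\qquad\|x-R_kv\|\le3\ell,\qquad|y-y_*|\le6\ell.\tag{13}$$

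For $x'\in\mathcal B$, therefore, $|\sigma(\|x'\|)-\sigma_*|\le4\delta\ell$ and $\|(\sigma_*,Px')\|\ge\ell/2$. By (9) and $\sigma'\le\delta$, the difference $J-H_*$ is $C\delta$-Lipschitz on $\mathcal B$. Using (11), (7) and Taylor's formula, we get

$$G_y[J]=G_y[H_*]+O(\delta),\qquad G_y[H_*]=\nabla h(q)+O(a/\ell).\tag{14}$$

The second estimate also holds for $G[H_*]$.

We claim that $v^\top G_y[H_*]=v^\top G[H_*]+O(\delta)$. If $a\le\delta\ell$, both terms are $O(\delta)$, because $v^\top\nabla h=0$. Otherwise $\ell<a/\delta\le\delta y$. Then (13) gives $\|\Pi_y-\Pi\|_\infty\le C\delta$, and the claim follows from (11).

Now expand $H_*$ to order $d$ in $v^\top G[H_*]$. The terms of lower order vanish by Lemma 4(a), and the remainder is $O((a/\ell)^d)$ by (9). Consequently,

$$-v^\top G_y[J]=E+O(r^d),\qquad E=(a/\sigma_*)^{d-1}c(q).\tag{15}$$

Again by (9), $|E|\le C(a/\ell)^{d-1}\le Cr^{d-1}$.

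*Step 5: Invariance.* Expand $B$ at $x$. The quadratic remainder is $O(\varepsilon^2a^2/\ell)$, so (12)–(15) yield

$$\frac{B(\Phi(x))-B(x)}{2\pi\varepsilon a}\ge E+r^{d-3/2}\|\nabla h(q)\|^2-Cr^{d-1/2}.\tag{16}$$

Fix $q_0\in(0,1]$ such that $c(q)\ge c(0)/2$ for $\|q\|\le q_0$.

- If $\|q\|\le q_0$, then $a\ge\varepsilon y_*-6\varepsilon\ell\ge r\sigma_*/2$. Hence $E\ge(r/2)^{d-1}c(0)/2$.
- If $\|q\|>q_0$, the middle term in (16) is at least a fixed positive multiple of $r^{d-3/2}$, while $|E|\le Cr^{d-1}$.

In both cases the right side of (16) is positive if $r$ is sufficiently small. This proves invariance. ∎

### B. Proofs of Auxiliary Results

**Proof of Lemma 1.** In the time $s=\omega t-2\pi m$, (S) reads $dx/ds=\varepsilon^2f_0+\varepsilon\sum_iu_if_i$. Grönwall's inequality gives $x(s)=x+O(\varepsilon\|x\|)$ on $[0,2\pi]$. Freezing the time argument changes each field by $O(\varepsilon^2\|x\|)$. One substitution into the integral equation gives

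$$x(s)=x+\varepsilon\sum_jU_j(s)f_j(x)+O(\varepsilon^2\|x\|),$$

and a second gives (4).

For (5), assume $x\ne0$. Let $f_j^\lambda$ be a mollification at scale $\lambda\le\varepsilon\|x\|$, and put

$$A_j(\xi)=f_j^\lambda\Big(x+\varepsilon\sum_i\xi_if_i(x)\Big),\qquad\xi\in[-\pi,\pi]^l.$$

Then $\varepsilon^{-1}(\partial_iA_j-\partial_jA_i)$ is an average of $Df_j(x')f_i(x)-Df_i(x')f_j(x)$ over points with $\|x'-x\|\le C\varepsilon\|x\|$. For almost every such point, this expression equals

$$[f_i,f_j](x')+O(\varepsilon\|x\|)=[f_i,f_j](x)+O(\nu(\varepsilon)\|x\|),$$

where we used the concavity of $\nu$. Stokes' theorem on the cone over the closed curve $U=(U_1,\dots,U_l)$ gives

$$\sum_j\langle u_jA_j(U)\rangle=\sum_{i<j}\int_0^1\big\langle(\partial_iA_j-\partial_jA_i)(\vartheta U)\,(U_iu_j-U_ju_i)\big\rangle\,\vartheta\,d\vartheta.$$

Since $\langle U_iu_j-U_ju_i\rangle=2\gamma_{ij}$, the right side is

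$$\varepsilon\sum_{i<j}\gamma_{ij}[f_i,f_j](x)+O(\varepsilon\nu(\varepsilon)\|x\|).$$

Let $\lambda\to0$ and insert the result into (4). ∎

**Proof of Lemma 2.** On $[t_m,t_{m+1}]$, both $x$ and $z$ equal $x(t_m)+O(\varepsilon\|x(t_m)\|)$, which gives the first claim. Since $F$ has relative modulus $C\nu$, (5) implies

$$\|\dot z-F(t,z)\|\le C\nu(\varepsilon)\|z\|\quad\text{almost everywhere}.$$

Also $\|F(t,x)\|\le C\|x\|$, so $\bar x$ exists for all time and never vanishes. Let $\Delta=\|z-\bar x\|/\|\bar x\|$. While $\Delta\le1$, Assumption 4 gives almost everywhere

$$\dot\Delta\le(1+\Delta)\big(\varpi(\Delta)+C\nu(\varepsilon)\big)+C\Delta\le\varpi(\Delta)+C'\Delta+C'\nu(\varepsilon).$$

Separating variables shows that $\Delta$ needs at least the time (6) to rise from $0$ to $D$. If $F$ has relative modulus $\varpi$, the same argument applies in reversed time. ∎

**Proof of Lemma 3.** Write $\gamma=\gamma_{12}$ and set

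$$r_0=1+\frac2{|\gamma|},\qquad K=2\pi r_0+1,\qquad\mu=\frac{e^{-K}}4,\qquad b_0=\min\Big\{1,\ \theta\varpi(\tfrac18),\ \tfrac{1-\theta}2\varpi(2)\Big\}.$$

Take $\bar\eta$ small, in particular with $(K+3)\bar\eta\le\frac18$ and $\mu\bar\eta\le b_0$. For $\eta\le\bar\eta$, let $b_\eta$ be the convolution of

$$\rho\mapsto\min\big\{b_0,\ \mu\eta+\theta\varpi\big((|\rho|-(K+1)\eta)_+\big)\big\}$$

with a smooth probability density supported in $[-\eta,\eta]$. Then $b_\eta=\mu\eta$ for $|\rho|\le K\eta$, and $b_\eta=b_0$ for $|\rho|\ge\frac14$. By subadditivity, $\theta\varpi$ is an ordinary modulus of continuity of $b_\eta$.

Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ equal to $1$ on $[-\frac14,\frac14]$, and $W\in C_c^\infty(\mathbb R)$ with $W(\xi)=e^\xi$ on $[-K,K]$. Define

$$A_\eta(\rho)=-\chi(\rho)\Big(\int_0^\rho b_\eta+\eta^2W(\rho/\eta)\Big),$$

$$A(\rho)=\sum_{k\in Z}A_{\eta_k}(\rho-k),\qquad b(\rho)=\min_{k\in Z}b_{\eta_k}(\rho-k).$$

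Both $A$ and $b$ are smooth, since different bottlenecks do not overlap. With $\rho=\ln\|x\|$, take

$$f_0=-\big(b(\rho)+A'(\rho)\big)x,\qquad f_1=x,\qquad f_2=\gamma^{-1}A(\rho)\,x,$$

and let all other fields vanish. Then $[f_1,f_2]=\gamma^{-1}A'(\rho)x$, so $F=-b(\rho)x$.

(a) We have

$$b_\eta+A_\eta'=(1-\chi)b_0-\chi\,\eta W'(\rho/\eta)-\chi'\Big(\int_0^\rho b_\eta+\eta^2W(\rho/\eta)\Big).$$

Thus $A$ and $b+A'$ are bounded together with their first derivatives, uniformly in $\theta$ and the widths. This gives Assumption 2.

Let $0<\|y\|\le\|x\|$ and $s=\|x-y\|/\|x\|\le2$. Since $\ln(\|x\|/\|y\|)\le\|x-y\|/\|y\|$, concavity gives

$$\|F(x)-F(y)\|\le b_0\|x-y\|+\theta\|y\|\,\varpi\Big(\frac{\|x-y\|}{\|y\|}\Big)\le\|x\|\big(b_0s+\theta\varpi(s)\big)\le\|x\|\varpi(s).$$

The case $y=0$ follows by continuity. The bound on the bracket follows from $[f_1,f_2]=(F-f_0)/\gamma$.

(b) Along (LBS), $\dot\rho=-b(\rho)$. By construction,

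$$\frac1{b_\eta(\rho)}\le\frac1{b_0}+\frac1{\mu\eta+\theta\varpi\big((|\rho|-(K+2)\eta)_+\big)}.$$

Integrate over $[-\frac12,\frac12]$, splitting at $|\rho|=(K+3)\eta$. This gives the claim with $T_0=1/b_0+2(K+3)/\mu$.

(c) Along (S), $\rho$ obeys a scalar equation with unique solutions, so its period map is increasing. It suffices to show that this map sends $\rho=k$ above $k$.

Put $r=\varepsilon/\eta_k\in[r_0,2r_0]$ and $\xi=(\rho-k)/\eta_k$. While $|\xi|\le K$, the equation in the time $s=\omega t$ is exactly

$$\frac{d\xi}{ds}=r\,u_1+\varepsilon^2\Big[e^\xi\Big(1-\frac{u_2}{r\gamma}\Big)-\frac{\mu}{r\gamma}\,\xi\,u_2\Big].$$

Starting from $\xi(0)=0$, we get $\xi=rU_1+O(\varepsilon^2)$. Since $|U_1|\le\pi$, the solution stays in $[-K,K]$ for a full period if $\bar\eta$ is small.

The first term in the square brackets is at least $e^{-K}/2=2\mu$, because $r|\gamma|\ge2$. The subtracted term has mean $\mu+O(\varepsilon^2)$, because $\langle U_1u_2\rangle=\gamma$. Therefore

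$$\xi(2\pi)\ge2\pi\varepsilon^2\big(\mu-O(\varepsilon^2)\big),$$

which is positive if $\bar\eta$ is small enough. ∎

**Proof of Lemma 4.** We first show that $\langle Q(P\Gamma)\,v^\top w\rangle\ne0$ for some unit vector $v$ and some polynomial $Q$. Suppose not, and define a compactly supported vector measure $\mathfrak m$ by

$$\int\varphi\,d\mathfrak m=\langle\varphi(\Gamma)\,w\rangle.$$

Expanding the exponential shows that its Fourier transform satisfies $v^\top\widehat{\mathfrak m}(\xi)=0$ whenever $v\perp\xi$. Hence $\mathfrak m$ is curl-free. Its mollification at scale $\lambda\le1$ is then a gradient $\nabla\phi_\lambda$, where $\phi_\lambda$ vanishes outside a fixed ball. The norms $\|\nabla\phi_\lambda\|_{L^1}$ are bounded, and (7) gives

$$\int\phi_\lambda=-\int x_1\,\partial_1\phi_\lambda=-1.$$

The function $\phi_\lambda$ vanishes on every line parallel to the first axis that misses the $\lambda$-neighbourhood of $\Gamma$. This neighbourhood is covered by $O(1/\lambda)$ balls of radius $2\lambda$, so the support of $\phi_\lambda$ has volume $O(\lambda^{n-2})$. Hölder's inequality and the Sobolev inequality $\|\phi\|_{L^{n/(n-1)}}\le C\|\nabla\phi\|_{L^1}$ now give

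$$1\le\|\phi_\lambda\|_{L^1}\le C\lambda^{(n-2)/n}.$$

This is false for small $\lambda$, since $n\ge3$.

Fix such a $v$, and choose $Q$ of minimal degree $d$. We may take $Q$ homogeneous. Then (a) holds, and $d\ge2$ by (7). Let $\chi$ be a smooth cutoff supported in the unit ball of $v^\perp$ and equal to $1$ near $0$. Set

$$h(q)=\sqrt{1+\|q\|^2}-1+\eta\,\chi(q)Q(q).$$

Property (c) holds for all small $|\eta|$. The number $c(0)$ is a nonconstant affine function of $\eta$, so we may choose $\eta$ with $c(0)\ne0$. Replacing $v$ by $-v$ if necessary gives (b). ∎
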